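\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\an}{\mathbb{A}_n}
\newcommand{\sn}{\mathbb{S}_n}
\newcommand{\hn}{\mathbb{H}_n}
\newcommand{\rnn}{\mathbb{R}^{n\times n}}
\newcommand{\cnn}{\mathbb{C}^{n\times n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HH}{\mathrm{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\ev}{ev}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

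\title{Recovering a Matrix Polynomial from Its Eigenvectors:\\ Conditions for Generic Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an $n$-by-$n$ matrix polynomial of degree $p$ can be recovered from its eigenvectors, when neither eigenvalues nor normalizations are given. A M\"obius change of variable and a scalar factor cannot be detected, and for $p=2$ the eigenvalues can be perturbed freely. We show that for $p\ge3$ and $n\ge3$, the sets of right and left eigenvectors of a generic complex, real or Hermitian polynomial determine it, up to this ambiguity, among all polynomials of degree at most $p$. Among real symmetric polynomials, generic uniqueness holds for $p\ge3$, $n\ge6$ and for $p=3$, $n\ge4$, and it fails for $n=2,3$. For $n=4,5$ and $p\ge4$ we prove only finiteness. For a generic complex $2$-by-$2$ polynomial with $p\ge3$, the number of solutions with the same pairs of right and left eigenvectors is the number of rational space curves of degree $p$ through $2p$ general points. We apply these results to joint block diagonalization, and give a three-stage method that recovers a generic polynomial from its eigenvector pairs when $3\le p\le n+1$ ($3\le p\le n/2+1$ in the symmetric case).

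\vskip 2mm
\noindent{\bf Key words.} matrix polynomial, inverse eigenvector problem, general joint block diagonalization.

\vskip 2mm
\noindent{\bf MSC.} 15A22, 15A29, 65F18, 14N10.
\end{abstract}

\section{Introduction}

The eigenvectors of a matrix polynomial $P(\lambda)=\sum_{i=0}^p\lambda^iA_i$ are sometimes used without its eigenvalues. One instance is the general joint block diagonalization (GJBD) problem, which arises in blind source separation. It asks for a nonsingular $W$ that makes all $W^{\HH}A_iW$ block diagonal, with the largest possible number of blocks. Extending \cite{csx}, Cai, Cheng and Shi \cite{ccs} showed that any basis of eigenvectors belonging to geometrically simple eigenvalues gives such a $W$, once it is suitably ordered. Their method discards the eigenvalues. How much information is lost by doing so?

For a single matrix, the eigenvectors say nothing about the values of the eigenvalues. We will see that matrix polynomials of degree at least three behave very differently. Throughout, the $A_i$ are $n$-by-$n$, with $n\ge2$ and $p\ge2$. The problem is stated in terms of the following notions.

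\begin{definition}
A nonzero $x$ is a \emph{right eigenvector} of $P$ if $P(\lambda)x=0$ for some $\lambda\in\C$. A nonzero $y$ is a \emph{left eigenvector} if $y^{\T}P(\lambda)=0$ for some $\lambda\in\C$. We call $P$ \emph{simple} if $A_p$ is nonsingular and $\det P$ has $np$ distinct roots $\lambda_j$. Each $\lambda_j$ then has an \emph{eigenvector pair} $(x_j,y_j)$, in which both vectors are taken up to scaling.
\end{definition}

\begin{definition}
A matrix polynomial $Q$ is \emph{M\"obius equivalent} to $P$, written $Q\sim P$, if
\begin{equation}\label{mob}
Q(\mu)=\kappa\,(\gamma\mu+\delta)^pP(\phi(\mu)),\qquad
\phi(\mu)=\frac{\alpha\mu+\beta}{\gamma\mu+\delta},
\end{equation}
for complex numbers with $\kappa(\alpha\delta-\beta\gamma)\ne0$.
\end{definition}

M\"obius equivalent simple polynomials have the same eigenvector pairs \cite{mmmm}. So at best the equivalence class can be recovered.

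Let $\an$ be one of $\cnn$, $\rnn$, the set $\hn$ of Hermitian matrices, and the set $\sn$ of real symmetric matrices. A statement holds for \emph{generic} $P$ if it holds for all $(A_0,\dots,A_p)$ outside a proper algebraic subset of $\an^{p+1}$.

\medskip
\noindent\textbf{The recovery problem.}\quad Let $P$ have degree $p$ and coefficients in $\an$. Given the set of its right eigenvectors and the set of its left eigenvectors, find all $Q$ of degree at most $p$, with coefficients in $\an$, that have the same two sets.
\medskip

The data do not say which left eigenvector goes with which right eigenvector. For $\hn$ and $\sn$ the first set determines the second, so the right eigenvectors are the only data.

Earlier work near this problem is of two kinds. The first concerns inverse problems in which the eigenvalues are prescribed, together with structural data \cite{ddv,ml} or eigenvectors \cite{cx,lan,rk}. It rests largely on the spectral theory of \cite{glr}. Closest to us are Chu and Xu \cite{cx} and Lancaster \cite{lan}, who describe the eigenvector matrices of symmetric quadratics. In degree two, however, the eigenvalues remain free. The second kind concerns eigenvectors of other objects. Generic tensors are essentially determined by their eigenvectors \cite{ass,tur}, and the variety of all eigenvectors of a linear space of matrices is studied in \cite{dss}. For a tensor, a prescribed eigenvector is a linear condition. For a matrix polynomial it is not, because the unknown eigenvalue multiplies the unknown coefficients. To our knowledge, uniqueness in the recovery problem has not been studied for $p\ge3$.

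For generic $P$ we prove the following about the number of M\"obius classes of solutions.
\begin{center}
\begin{tabular}{lll}\toprule
$\an$ & finitely many classes & exactly one class\\ \midrule
$\cnn$, $\rnn$, $\hn$ & if and only if $p\ge3$ & if $p\ge3$, $n\ge3$\\
$\sn$ & if and only if $p\ge3$, $n\ge4$ & if $p\ge3$, $n\ge6$, or $p=3$, $n\ge4$\\ \bottomrule
\end{tabular}
\end{center}
In the cases of the last column, the eigenvectors determine all cross ratios of the eigenvalues and the span of the coefficients. For $\C^{2\times2}$ we count the classes exactly, which shows that the last column is sharp for complex coefficients. For $\sn$ with $n=4,5$ and $p\ge4$ we do not settle uniqueness.

Section~\ref{sec:pre} collects basic facts and a motivating example. The theorems are proved in section~\ref{sec:main}. Sections~\ref{sec:method} and~\ref{sec:eg} contain a recovery method and examples, and section~\ref{sec:end} concludes.

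\bigskip
\noindent{\bf Notations.}\quad We put
\[
m=np,\qquad q=p-1,\qquad v(\lambda)=[1,\lambda,\dots,\lambda^{q-1}]^{\T}.
\]
For $p\ge3$, $\cT(\lambda)$ is the plane $\subspan\{v(\lambda),v'(\lambda)\}$. The $a$th entry of a vector $x$ is $x(a)$, and $e_a$ is the $a$th unit vector. A hat deletes the last entry of a vector, or of every vector in a subspace. The Kronecker and entrywise products are $\otimes$ and $\circ$.

\section{Preliminary and motivation}\label{sec:pre}

The first lemma is a special case of the classical resolvent form \cite{glr}.

\begin{lemma}\label{lem:res}
If $P$ is simple, then there are nonzero weights $c_j$ such that
\begin{align}
&P(\lambda)^{-1}=\sum_{j=1}^m\frac{c_jx_jy_j^{\T}}{\lambda-\lambda_j},\label{res}\\
&\sum_{j=1}^mc_jv(\lambda_j)\otimes x_jy_j^{\T}=0,\label{rel}
\end{align}
and $H=\sum_jc_j\lambda_j^qx_jy_j^{\T}$ equals $A_p^{-1}$. Conversely, let distinct $\lambda_j$ and nonzero $c_j,x_j,y_j$ satisfy \eqref{rel}, with $H$ nonsingular. Then \eqref{res} defines a simple polynomial of degree $p$ with these eigenvalues and eigenvector pairs.
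\end{lemma}

\begin{proof}
Equation \eqref{res} is the partial fraction expansion of $P^{-1}$. Comparing it with $P(\lambda)^{-1}=\lambda^{-p}(A_p^{-1}+O(1/\lambda))$ gives the other two identities.

For the converse, let $F$ be the sum in \eqref{res} and $\chi=\prod_j(\lambda-\lambda_j)$. Then $F=\lambda^{-p}(H+O(1/\lambda))$. The residues have rank one, so all minors of $F$ have at most simple poles. Hence $\chi\det F$ is the constant $\det H$, and $F^{-1}=\chi\adj(F)/\det H$ is a polynomial. Its leading term is $\lambda^pH^{-1}$ and its determinant is $\chi/\det H$. Taking residues in $F^{-1}F=FF^{-1}=I$ identifies its eigenvectors.
\end{proof}

Fix the scalings of the $x_j$ and $y_j$, and define
\begin{align*}
\cR(P)&=\Big\{w\in\C^m \;\Big|\; \sum\nolimits_jw_jx_jy_j^{\T}=0\Big\},\\
\cC(P)&=\big\{(c_jf(\lambda_j))_{j=1}^m \;\big|\; f\in\C[\lambda],\ \deg f<q\big\}.
\end{align*}
The space $\cR(P)$ depends only on the eigenvector pairs. By \eqref{rel}, it contains the $q$-dimensional space $\cC(P)$. The latter is a generalized Reed--Solomon code, and the next proof finds its nodes by the argument of Sidelnikov and Shestakov \cite{ss}.

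\begin{lemma}\label{lem:code}
Let $p\ge3$, and let $P$, $Q$ be simple of degree $p$ with the same eigenvector pairs, ordered and scaled alike. If $\widehat{\cC}(P)=\widehat{\cC}(Q)$, then $Q\sim P$.
\end{lemma}

\begin{proof}
The last entry of a vector in $\cR(P)$ is determined by the others, so $\cC(P)=\cC(Q)$. Let $\mu_j$ be the eigenvalues of $Q$, and let $K$ be a set of $q-2$ indices. The vectors of $\cC(P)$ that vanish on $K$ form a plane, and their entries are
\[
c_j(a+b\lambda_j)\prod_{k\in K}(\lambda_j-\lambda_k),\qquad a,b\in\C .
\]
For $j\notin K$, the ratio of the $j$th entries of two basis vectors is therefore a M\"obius function of $\lambda_j$. It is likewise one of $\mu_j$. Thus $\lambda_j=\phi_K(\mu_j)$ for $j\notin K$, with a M\"obius map $\phi_K$. Two disjoint choices of $K$ leave $m-2(q-2)\ge3$ common indices. So a single map $\phi$ works for all $j$.

Transform $P$ by \eqref{mob} with this $\phi$. The result is simple with eigenvalues $\mu_j$, and its weights are proportional to $c_j(\gamma\mu_j+\delta)^{1-q}$. There is a nonsingular constant matrix $Z$ with
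\begin{equation}\label{cov}
(\gamma\mu+\delta)^{1-q}v(\mu)=Zv(\phi(\mu)),
\end{equation}
so $\cC(P)$ is unchanged. We may therefore assume $\mu_j=\lambda_j$.

The weights $\tilde c_j$ of $Q$ now satisfy $\tilde c_j=c_jf(\lambda_j)$ and $\tilde c_j\lambda_j^{q-1}=c_jg(\lambda_j)$, where $f$ and $g$ have degree less than $q$. Since $2q-2<m$, we get $\lambda^{q-1}f=g$. So $f$ is constant, and $Q$ is a multiple of $P$ by \eqref{res}.
\end{proof}

To see how eigenvectors can reveal eigenvalues, take
\begin{equation}\label{ex}
P(\lambda)=\begin{bmatrix}\lambda^3-\lambda&3\lambda^2-3\\3\lambda^2-12&\lambda^3-4\lambda\end{bmatrix}.
\end{equation}
Its eigenvector pairs are the corresponding columns of
\[
X=\begin{bmatrix}1&1&3&3&1&1\\-3&3&-2&2&-1&1\end{bmatrix},\qquad
Y=\begin{bmatrix}1&1&0&0&5&5\\0&0&1&1&-8&8\end{bmatrix}.
\]
Solving $X\diag(w)Y^{\T}=0$, we find that $\cR(P)$ is spanned by
\[
w^{(0)}=(-5,-5,4,-4,1,1),\qquad w^{(1)}=(-5,5,8,8,3,-3).
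\]
The ratios $w^{(1)}_j/w^{(0)}_j$ are $1,-1,2,-2,3,-3$, and these are the eigenvalues of $P$. Another basis would give a M\"obius image of them.

Here $\cR(P)=\cC(P)$. When $p$ is large compared with $n$, the space $\cR(P)$ is much larger than $\cC(P)$. The main task is then to show that it contains no second space $\cC(Q)$.

\section{Main results}\label{sec:main}

We work over $\C$ in two cases. In the \emph{unstructured case} the coefficients are arbitrary. In the \emph{symmetric case} they satisfy $A_i^{\T}=A_i$, and we take $y_j=x_j$. The spaces $\rnn$ and $\hn$ are real forms of the first coefficient space, and $\sn$ is a real form of the second. A nonzero complex polynomial cannot vanish on a real form, so generic statements over $\C$ carry over to every $\an$.

\subsection{On recovery by linear algebra}

All rank conditions below are verified on one family of test polynomials. Let $p\ge3$, let $\omega_1,\dots,\omega_n$ be distinct and nonzero, and put
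\[
P_\epsilon(\lambda)=\diag(\lambda^p-\omega_1,\dots,\lambda^p-\omega_n)+\epsilon E(\lambda),
\]
where $E$ has degree at most $p$ and zero diagonal. For small $\epsilon$ this polynomial is simple. Let $\nu_j$ be the limit of $\lambda_j$ as $\epsilon\to0$, and let $J_a=\{j\mid\nu_j^p=\omega_a\}$. For $j\in J_a$, scale the eigenvectors so that $x_j(a)=y_j(a)=1$. Then for $b\ne a$,
\begin{equation}\label{pert}
x_j(b)=\frac{\epsilon E_{ba}(\nu_j)}{\omega_b-\omega_a}+O(\epsilon^2),\qquad
y_j(b)=\frac{\epsilon E_{ab}(\nu_j)}{\omega_b-\omega_a}+O(\epsilon^2).
\end{equation}

Consider the linear system $\sum_jt_j\otimes x_jy_j^{\T}=0$. Its unknowns $t_j$ will be either scalars or vectors $\alpha_jv(\lambda_j)+\beta_jv'(\lambda_j)$. Divide the equations from the off-diagonal entries of $x_jy_j^{\T}$ by $\epsilon$, and let $\epsilon\to0$. By \eqref{pert}, the entries $(a,a)$ and $(a,b)$ give
\begin{equation}\label{lim}
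\sum_{j\in J_a}t_j=0,\qquad
\sum_{j\in J_a}E_{ab}(\nu_j)t_j=\sum_{j\in J_b}E_{ab}(\nu_j)t_j .
\end{equation}
For small $\epsilon\neq0$, the nullity of the original system is at most that of this limit.

Say that $\lambda^k$ \emph{connects} $U\subseteq\{1,\dots,n\}$ if the pairs $(a,b)\in U\times U$ with $E_{ab}=\lambda^k$ are the edges of a connected graph on $U$. In the unstructured case, $|U|$ different monomials can connect $U$ at once: use one row of $E$ for each. In the symmetric case $\lfloor|U|/2\rfloor$ can, since the complete graph on $U$ has that many edge-disjoint spanning trees \cite{nw}.

\begin{lemma}\label{lem:test}
Let $p\ge3$.
\begin{itemize}
\item[(i)] If each of $\lambda,\dots,\lambda^q$ connects $\{1,\dots,n\}$, then \eqref{lim} with scalar unknowns has nullity at most $q$.
\item[(ii)] If $|U|\ge2$ and both $\lambda$ and $\lambda^q$ connect $U$, then the equations \eqref{lim} for $a,b\in U$, in the unknowns $t_j\in\cT(\nu_j)$ with $j\in\bigcup_{a\in U}J_a$, have nullity at most $4$.
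\item[(iii)] If $J\subset J_a$ has $q$ elements, and $t_j\in\cT(\nu_j)$ satisfy $\sum_Jt_j=\sum_J\nu_jt_j=0$, then $t_j=0$ for all $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The moments $\sum_{J_a}\nu_j^kt_j$ for $0\le k\le q$ determine the $t_j$. They vanish for $k=0$ and are independent of $a$ for $1\le k\le q$.

(ii) Put $f_{a,k}=\sum_{J_a}\alpha_j\nu_j^k$ and $g_{a,k}=\sum_{J_a}\beta_j\nu_j^{k-1}$. These moments for $0\le k\le q$ determine the $t_j$. Increasing $k$ by $p$ multiplies them by $\omega_a$. The entries of $\sum_{J_a}\nu_j^et_j$ are
\[
f_{a,e+i}+i\,g_{a,e+i},\qquad 0\le i\le q-1 .
\]
They vanish for $e=0$, and they are independent of $a\in U$ for $e=1$ and $e=q$. We compare two choices of $(e,i)$ at a time.
\begin{itemize}
\item For $1\le k\le q-1$, the choices $(0,k)$ and $(1,k-1)$ show that $g_{a,k}$ is independent of $a$.
\item For $0\le k\le q-2$, the choices $(0,k)$ and $(q,k+1)$ show that $\omega_ag_{a,k}$ is independent of $a$.
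\item The choices $(1,q-1)$ and $(q,0)$ show that $f_{a,q}$ and $g_{a,q}$ are independent of $a$.
\end{itemize}
Since the $\omega_a$ are distinct, $g_{a,k}=0$ for $1\le k\le q-2$. Also $f_{a,k}=-kg_{a,k}$ for $0\le k<q$. So the four numbers $\omega_ag_{a,0}$, $g_{a,q-1}$, $f_{a,q}$, $g_{a,q}$ determine the solution.

(iii) Define $f_k$ and $g_k$ by summing over $J$. The entries for $e=0,1$ give $f_0=0$ and $f_k=g_k=0$ for $1\le k\le q-1$. Hence all $\alpha_j$ vanish. The choice $(1,q-1)$ then gives $g_q=0$, so all $\beta_j$ vanish.
\end{proof}

\begin{theorem}\label{thm:lin}
Let $p\ge3$ and let $P$ be simple. If $\dim\cR(P)=q$, then every simple $Q$ of degree $p$ with the same eigenvector pairs satisfies $Q\sim P$. For generic $P$, the equality $\dim\cR(P)=q$ holds if and only if
\begin{equation}\label{range}
p\le n+1\quad(\an=\cnn,\rnn,\hn),\qquad p\le n/2+1\quad(\an=\sn).
\end{equation}
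\end{theorem}

\begin{proof}
If $\dim\cR(P)=q$, then $\cC(P)=\cR(P)=\cC(Q)$, and Lemma~\ref{lem:code} applies. Under \eqref{range}, we can choose $E$ as in Lemma~\ref{lem:test}(i). Then $\dim\cR(P_\epsilon)=q$ for small $\epsilon\ne0$, and this maximal rank condition holds generically. Conversely, $\dim\cR(P)\ge m-N$, where $N=n^2$ or $N=n(n+1)/2$. The inequality $m-N\le q$ is \eqref{range}.
\end{proof}

\subsection{On finiteness}

To go beyond \eqref{range}, we study the derivative of \eqref{rel}. Let $p\ge3$ and $|J|\ge3$. Suppose that distinct $\lambda_j$, nonzero $c_j$ and matrices $M_j$ satisfy
\begin{equation}\label{sys}
\sum_{j\in J}c_jv(\lambda_j)\otimes M_j=0 .
\end{equation}
A \emph{flex} of \eqref{sys} is a family $t_j\in\cT(\lambda_j)$ with $\sum_Jt_j\otimes M_j=0$. Each of the four vectors
\[
v,\qquad v',\qquad \lambda v',\qquad \lambda^2v'-(q-1)\lambda v
\]
has degree less than $q$, so it equals $Gv$ for a constant matrix $G$. The families $t_j=c_jGv(\lambda_j)$ are thus four flexes, and they are independent because $|J|\ge3$.

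We call \eqref{sys} \emph{rigid} if these four span all flexes. This is a maximal rank condition. It is invariant under M\"obius maps, since \eqref{cov} gives $Z\cT(\phi(\mu))=\cT(\mu)$. A simple polynomial is \emph{rigid} if its relation \eqref{rel} is rigid.

Let $\cM$ be the set of simple polynomials, in the case at hand, with an ordering of their eigenvalues. It is a smooth variety, and a finite unramified cover of the set of simple polynomials. Define
\[
\Phi:\cM\to(\PP^{n-1}\times\PP^{n-1})^m,\qquad \Phi(P)=([x_j],[y_j])_{j=1}^m,
\]
and let $\cV$ be the Zariski closure of its image. Through each point of $\cM$ passes a $4$-dimensional M\"obius class, on which $\Phi$ is constant.

At a rigid point, $d\Phi$ has nullity exactly $4$. Indeed, along a null direction we can scale the eigenvectors so that $\dot x_j=\dot y_j=0$. Then $\dot c_jv(\lambda_j)+c_j\dot\lambda_jv'(\lambda_j)$ is a flex, and this flex determines $\dot P$ by \eqref{res}.

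To handle the unknown pairing, let a permutation $\pi\in S_m$ act by replacing each $x_j$ with $x_{\pi(j)}$, leaving the $y_j$ in place. In the unstructured case put $\Gamma=\{\pi\mid\pi\cV=\cV\}$. This is a normal subgroup of $S_m$, because reordering the $x_j$ and $y_j$ together preserves $\cV$. In the symmetric case put $\Gamma=\{\mathrm{id}\}$.

\begin{lemma}\label{lem:lift}
Let $\cM^\circ\subseteq\cM$ be a dense Zariski open set of rigid polynomials that is closed under M\"obius equivalence. The following hold for generic $P$.
\begin{itemize}
\item[(i)] Every solution $Q$ of the recovery problem is simple, and can be ordered so that $\Phi(Q)=\pi\Phi(P)$ with $\pi\in\Gamma$. Every $\pi\in\Gamma$ occurs.
\item[(ii)] Every such $Q$ lies in $\cM^\circ$. For each holomorphic curve $P_s$ in $\cM$ through $P$, there is locally a holomorphic curve $Q_s$ through $Q$ with $\Phi(Q_s)=\pi\Phi(P_s)$.
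\end{itemize}
\end{lemma}

\begin{proof}
Two distinct eigenvalues with a common eigenvector impose $2n$ independent linear conditions on $P$, and these depend on $n+1<2n$ parameters. So for generic $P$ the lines $[x_j]$ are distinct, as are the $[y_j]$.

Let $Q$ be a solution. It has finitely many eigenvector lines, so each $\ker Q(\mu)$ has dimension at most one. If $\det Q\equiv0$, this kernel would vary continuously in a finite set and hence be constant, which contradicts $m>1$. So $\det Q\not\equiv0$, and it has $m$ distinct roots. Thus $Q$ is simple. Ordering it by its left eigenvectors gives $\Phi(Q)=\pi\Phi(P)$ for some $\pi\in S_m$. In the symmetric case $\pi=\mathrm{id}$.

Put $d=\dim\cM-4$. Since $\Phi$ has rank $d$ on $\cM^\circ$, the variety $\cV$ has pure dimension $d$. For the same reason, generic $\Phi(P)$ avoids any given subvariety of smaller dimension. The set $\cM\setminus\cM^\circ$ has dimension less than $d+4$ and is a union of M\"obius classes, so its image has dimension less than $d$. Hence there is a dense open set $\cV^\circ$ of smooth points of $\cV$ whose fibers are nonempty and lie in $\cM^\circ$. For generic $P$, we have $\pi\Phi(P)\in\cV^\circ$ for all $\pi\in\Gamma$. Over $\cV^\circ$ the map $\Phi:\cM\to\cV$ is a submersion, so curves lift.

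It remains to exclude $\pi\notin\Gamma$ in the unstructured case. There a point of $\cM$ is specified by $A_p$ and the pairs $(\lambda_j,[x_j])$. The only constraints are that the $\lambda_j$ be distinct and that $A_p$ and the $m$-by-$m$ matrix $[\lambda_j^ix_j]_{0\le i<p,\,j}$ be nonsingular \cite{glr}. So $\cM$ and $\cV$ are irreducible. For $\pi\notin\Gamma$, the intersection $\cV\cap\pi^{-1}\cV$ therefore has dimension less than $d$, and generic $\Phi(P)$ avoids it.
\end{proof}

\begin{theorem}\label{thm:fin}
For generic $P$, the solutions of the recovery problem form finitely many M\"obius classes if and only if $p\ge3$ and, when $\an=\sn$, also $n\ge4$.
\end{theorem}

\begin{proof}
Under these conditions, both $\lambda$ and $\lambda^q$ can connect $\{1,\dots,n\}$. By Lemma~\ref{lem:test}(ii), some $P_\epsilon$ is rigid. So we may apply Lemma~\ref{lem:lift} to the set of all rigid polynomials. The solutions lie in finitely many fibers of $\Phi$, each smooth of dimension $4$. The M\"obius classes partition such a fiber into open sets, and the fiber has finitely many connected components. Hence there are finitely many classes.

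In the other cases, the generic fibers of $\Phi$ have dimension greater than $4$. If $p=2$, then \eqref{rel} does not involve the eigenvalues. By Lemma~\ref{lem:res} we can perturb them freely and rescale $P$, which gives $2n+1>4$ parameters. In the symmetric case, the fibers have dimension at least
\[
\tfrac12(p+1)n(n+1)-np(n-1),
\]
which is $p+3$ for $n=2$ and $6$ for $n=3$.

This settles the complex cases. If $P$ is generic in a real form, the nearby polynomials with the same eigenvector pairs form a complex manifold of dimension greater than $4$. It is invariant under the conjugation that defines the real form, so its real points have the same real dimension. The real points of a M\"obius class have dimension at most $4$.
\end{proof}

\subsection{On uniqueness}

We now move one eigenvalue while keeping part of the eigenvector data fixed. If that part is already rigid, any other solution is forced to move in the same way. A similar principle is known for bar frameworks: rigidity after the deletion of any vertex implies generic global rigidity \cite{tan}.

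Let $P$ be simple and fix an index $k$. Let $L$ be an $(n-1)$-by-$n$ matrix whose kernel is spanned by $y_k$. For $j\ne k$ put
\begin{equation}\label{proj}
M_j=x_j(Ly_j)^{\T}\quad\text{(unstructured)},\qquad
M_j=(Lx_j)(Lx_j)^{\T}\quad\text{(symmetric)}.
\end{equation}
By \eqref{rel}, these matrices satisfy \eqref{sys} with $J=\{j\mid j\ne k\}$. We call $P$ \emph{redundantly rigid} if this relation is rigid for every $k$. The choice of $L$ does not matter. Such a $P$ is rigid, because a flex of \eqref{rel} restricts to a flex of the smaller relation, and the restriction determines $t_k$.

The symmetric case needs one more condition. If $x_m(n)\ne0$, we scale $x_m$ so that $x_m(n)=1$ and apply the congruence by $[e_1,\dots,e_{n-1},x_m]$. Then $x_m=e_n$ and
\begin{equation}\label{form}
P=\begin{bmatrix}B&\ell u\\ \ell u^{\T}&\ell h\end{bmatrix},\qquad \ell=\lambda-\lambda_m,
\end{equation}
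where the vector $u$ and the scalar $h$ have degree at most $q$.

\medskip
\noindent\textbf{Condition (S).}\quad The polynomial $h$ has $q$ distinct roots $\theta_k$, none of which is an eigenvalue of $P$. Moreover, with $r_k=u(\theta_k)/h'(\theta_k)$, the system
\begin{equation}\label{S}
\sum_{j<m}w_j\hat x_j\hat x_j^{\T}=0,\qquad
\sum_{j<m}\frac{w_j}{\lambda_j-\theta_k}\,\hat x_j\hat x_j^{\T}r_k=0\quad(1\le k\le q)
\end{equation}
for $w\in\C^{m-1}$ has nullity at most $q$.

\begin{lemma}\label{lem:red}
Let $p\ge3$. In the unstructured case with $n\ge3$, a generic $P$ is redundantly rigid. In the symmetric case with $n\ge6$, a generic $P$ is redundantly rigid and satisfies \textup{(S)}.
\end{lemma}

\begin{proof}
The triples $(P,\lambda,[y])$ with $y^{\T}P(\lambda)=0$ form a vector bundle over $\C\times\PP^{n-1}$. Hence the simple polynomials with one marked eigenvalue form an irreducible variety, which is finite over the set of simple polynomials. The conditions at the marked eigenvalue are Zariski open. So it suffices to verify each of them at one eigenvalue of one polynomial.

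Take $P_\epsilon$ with $m\in J_n$, and put $\ell=\lambda-\nu_m$, $U=\{1,\dots,n-1\}$ and $J_n'=J_n\setminus\{m\}$. The last row of $E$ will be divisible by $\ell$. Then $\lambda_m=\nu_m$ and $y_m=e_n$, and we take $Ly=\hat y$.

\emph{Unstructured case.} Let $\lambda$ and $\lambda^q$ connect $U$. Put $E_{n1}=\ell$ and $E_{n2}=\lambda\ell$, and let the rest of the last row and column be zero. The limit of the flex system for \eqref{proj} consists of the equations \eqref{lim} from the first $n-1$ columns, with $t_m$ omitted. By Lemma~\ref{lem:test}(ii), the unknowns outside $J_n$ lie in a space of dimension at most $4$. The equations $(n,1)$ and $(n,2)$ then fix
\[
\sum_{J_n'}\ell(\nu_j)t_j\quad\text{and}\quad\sum_{J_n'}\nu_j\ell(\nu_j)t_j .
\]
By Lemma~\ref{lem:test}(iii), they fix the remaining unknowns. So the nullity is at most $4$.

\emph{Symmetric case.} Choose a symmetric $E$ with
\[
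E_{12}=E_{13}=0,\qquad E_{3n}=\lambda\ell,\qquad E_{an}=\ell\quad(a\in U,\ a\ne3).
\]
Both $\lambda$ and $\lambda^q$ can still connect $U$. Indeed, $\{2,\dots,n-1\}$ has at least four elements, so it carries two edge-disjoint spanning trees. We attach the vertex $1$ to one by the edge $\{1,4\}$ and to the other by $\{1,5\}$.

In the flex system for \eqref{proj}, substitute $t_j=\tilde t_j/\epsilon$ for $j\in J_n'$, and pass to the limit as before. By \eqref{pert} we get $\sum_{J_a}t_j=0$ for $a\in U$. For distinct $a,b\in U$ we get
\[
\frac{\sum_{J_a}E_{ab}(\nu_j)t_j-\sum_{J_b}E_{ab}(\nu_j)t_j}{\omega_b-\omega_a}
+\frac{\sum_{J_n'}E_{an}(\nu_j)E_{bn}(\nu_j)\tilde t_j}{(\omega_a-\omega_n)(\omega_b-\omega_n)}=0 .
\]
The equations $(1,2)$ and $(1,3)$ say that $\sum_{J_n'}\ell(\nu_j)^2\tilde t_j=\sum_{J_n'}\nu_j\ell(\nu_j)^2\tilde t_j=0$. So $\tilde t_j=0$ by Lemma~\ref{lem:test}(iii). What remains has nullity at most $4$ by Lemma~\ref{lem:test}(ii).

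\emph{Condition \textup{(S)}.} For the same $P_\epsilon$, the $\theta_k$ are the $\nu_j$ with $j\in J_n'$. The vectors $r_k/\epsilon$ do not depend on $\epsilon$ and have no zero entry. Keep only the columns $j\notin J_n$ of \eqref{S}, divide the second group of equations by $\epsilon$, and let $\epsilon\to0$. For each $a\in U$ we get
\[
\sum_{J_a}w_j=0,\qquad \sum_{J_a}\frac{w_j}{\theta_k-\nu_j}=0\quad(1\le k\le q).
\]
By the first equation, $\sum_{J_a}w_j/(\lambda-\nu_j)$ has a numerator of degree less than $q$. By the others, this numerator has $q$ roots. So these $w_j$ vanish, and the $m-p$ columns are independent for small $\epsilon\ne0$.

A small generic change of $B$ and $u$ preserves this independence and makes every $P(\theta_k)$ nonsingular. Then \eqref{S} has nullity at most $(m-1)-(m-p)=q$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $P$ be generic of degree $p\ge3$ with coefficients in $\an$. Assume one of the following:
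\begin{itemize}
\item[(a)] $\an=\cnn$, $\rnn$ or $\hn$, and $n\ge3$;
\item[(b)] $\an=\sn$, and either $n\ge6$, or $n\ge4$ and $p=3$.
\end{itemize}
Let $Q$ be a complex matrix polynomial of degree at most $p$, symmetric in case \textup{(b)}. If $Q$ has the same set of right eigenvectors and the same set of left eigenvectors as $P$, then $Q\sim P$.
\end{theorem}

\begin{proof}
For $\sn$ with $n\ge4$ and $p=3$, generic polynomials are rigid, so the claim follows from Lemma~\ref{lem:lift}(i) and Theorem~\ref{thm:lin}. In the other cases, Lemma~\ref{lem:red} lets us apply Lemma~\ref{lem:lift} to the set of redundantly rigid polynomials. We will prove:
\begin{equation}\label{claim}
\pi\in\Gamma,\quad \pi(m)=m,\quad \Phi(Q)=\pi\Phi(P)\quad\Longrightarrow\quad \pi=\mathrm{id},\quad Q\sim P .
\end{equation}
This suffices. Since $m\ge5$, a nontrivial normal subgroup of $S_m$ contains a $3$-cycle that fixes $m$. Every element of $\Gamma$ occurs for some $Q$, so \eqref{claim} makes $\Gamma$ trivial. It then applies to every solution.

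\emph{Step 1: a space that stays constant.} Apply the same constant left factor, or the same congruence in the symmetric case, to $P$ and $Q$, so that $y_m=e_n$. This does not affect redundant rigidity or the lifting of curves.

Suppose that $P_s$, for $s$ near $\lambda_m$, is a holomorphic curve with $P_{\lambda_m}=P$. Suppose also that $y_m$ and the $\hat y_j$ with $j<m$ are constant along it, and in the unstructured case also the $x_j$ with $j<m$. Lift it to a curve $Q_s$ through $Q$, with eigenvalues $\mu_j(s)$ and weights $\tilde c_j(s)$.

The matrices \eqref{proj} of $Q_s$ for $k=m$ do not depend on $s$. Therefore the columns of the derivative of
\[
V(s)=\big[\tilde c_j(s)v(\mu_j(s))\big]_{j<m}
\]
form a flex. Since $Q_s$ is redundantly rigid near $s=\lambda_m$, we have $V'(s)=G(s)V(s)$ for some matrix $G(s)$. So the row space of $V(s)$ is constant, that is,
\begin{equation}\label{const}
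\widehat{\cC}(Q_s)=\widehat{\cC}(Q).
\end{equation}

\emph{Step 2: the unstructured case.} Choose the left factor in Step 1 so that, in addition, all $z_j=y_j(n)$ are nonzero. The last row of $P$ vanishes at $\lambda_m$, so
\[
P_s(\lambda)=\diag\Big(I_{n-1},\frac{\lambda-s}{\lambda-\lambda_m}\Big)P(\lambda)
\]
is a polynomial of degree $p$. For $j<m$ it has the eigenvalue $\lambda_j$, with right eigenvector $x_j$. The left eigenvector is $y_j$ with its last entry changed to $z_j(\lambda_j-\lambda_m)/(\lambda_j-s)$. The remaining eigenvalue is $s$, with left eigenvector $e_n$ and right eigenvector
\[
\xi(s)=(s-\lambda_m)P(s)^{-1}e_n,\qquad \xi(\lambda_m)=c_mx_m .
\]
So Step 1 applies.

Let $w\in\widehat{\cC}(Q)$. By \eqref{const}, it extends to an element of $\cR(Q_s)$ for every $s$ near $\lambda_m$. The last column of this relation shows that
\[
\eta(s)=\sum_{j<m}\frac{w_jz_j(\lambda_j-\lambda_m)}{s-\lambda_j}\,x_{\pi(j)}
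\]
is a multiple of $\xi(s)$. Thus $\eta=r\xi$ for a rational function $r$.

The vector $\xi$ has no zero in $\C$. By \eqref{res}, its poles are the $\lambda_j$ with $j<m$. They are simple, with nonzero residues $c_jz_j(\lambda_j-\lambda_m)x_j$. Hence $r$ has no pole in $\C$. At infinity, $\eta=O(1/s)$ and $\xi=s^{-q}(A_p^{-1}e_n+O(1/s))$. So $r$ is a polynomial of degree less than $q$. Comparing residues gives
\[
w_jx_{\pi(j)}=c_jr(\lambda_j)x_j,\qquad j<m .
\]
The weights of $Q$ give a vector $w$ with no zero entry. Since the lines $[x_j]$ are distinct, $\pi=\mathrm{id}$. For arbitrary $w$ we now get $w\in\widehat{\cC}(P)$. Both spaces have dimension $q$, so $\widehat{\cC}(Q)=\widehat{\cC}(P)$, and Lemma~\ref{lem:code} gives $Q\sim P$.

\emph{Step 3: the symmetric case.} Here $\pi=\mathrm{id}$, and we may assume \eqref{form} and (S). Let $u_0$ be the value of $u/h$ at infinity. For $s$ near $\lambda_m$ put
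\[
\sigma_k(s)=\Big(1-\frac{s-\lambda_m}{\theta_k-\lambda_m}\Big)^{-1/2},\qquad
\rho_s(\lambda)=u_0+\sum_{k=1}^q\frac{\sigma_k(s)r_k}{\lambda-\theta_k},
\]
with $\sigma_k(\lambda_m)=1$. Then $\rho_{\lambda_m}=u/h$. With the Schur complement $S=B-\ell uu^{\T}/h$, define
\[
P_s=\begin{bmatrix}S&0\\0&0\end{bmatrix}
+(\lambda-s)h\begin{bmatrix}\rho_s\\1\end{bmatrix}\begin{bmatrix}\rho_s\\1\end{bmatrix}^{\T}.
\]
Only the leading block can have poles. They are at most simple, and the residue at $\theta_k$ is
\[
h'(\theta_k)\big[(\theta_k-s)\sigma_k(s)^2-(\theta_k-\lambda_m)\big]r_kr_k^{\T}=0 .
\]
So $P_s$ is a symmetric polynomial of degree $p$, and $P_{\lambda_m}=P$.

For $j<m$, the equation $P(\lambda_j)x_j=0$ gives $S(\lambda_j)\hat x_j=0$. Hence $P_s$ has the eigenvalue $\lambda_j$, and the eigenvector is $\hat x_j$ followed by the entry $-\rho_s(\lambda_j)^{\T}\hat x_j$. The remaining eigenvalue is $s$, with eigenvector $e_n$. So Step 1 applies again.

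Let $w\in\widehat{\cC}(Q)$, and extend it to an element of $\cR(Q_s)$ by \eqref{const}. The first $n-1$ rows of this relation give
\[
\sum_{j<m}w_j\hat x_j\hat x_j^{\T}=0,\qquad
\sum_{j<m}w_j\hat x_j\hat x_j^{\T}\rho_s(\lambda_j)=0
\]
for all $s$ near $\lambda_m$. The functions $\sigma_k$ are linearly independent, since their Taylor coefficients at $\lambda_m$ form a Vandermonde matrix with rescaled rows. So $w$ satisfies \eqref{S}.

The same argument with $Q=P$ shows that the vectors of $\widehat{\cC}(P)$ satisfy \eqref{S}. By (S), these two $q$-dimensional spaces coincide. Lemma~\ref{lem:code} gives $Q\sim P$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that the eigenvalues belonging to three specified eigenvectors are also known. Then $\phi$ is the identity. So all other eigenvalues are determined, and $P$ is determined up to a scalar.
\end{remark}

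\begin{remark}\label{rem:gap}
This proof cannot reach $\sn$ with $n=4,5$. The flex system for \eqref{proj} has $2(m-1)$ unknowns and $qn(n-1)/2$ equations. Its nullity is thus at least $2q+6$ for $n=4$, and at least $8$ for $n=5$. For these sizes and $p\ge4$ we have only Theorem~\ref{thm:fin}.
\end{remark}

\subsection{On $2$-by-$2$ polynomials}

Let $N_p$ be the number of rational curves of degree $p$ in $\PP^3$ through $2p$ general points. We use the following facts from \cite{fp}. The space $\overline M_{0,k}(\PP^3,p)$ of stable maps of genus zero and degree $p$ with $k$ marked points is projective, of pure dimension $4p+k$. It is smooth at maps without automorphisms, and the maps with reducible domain have codimension one. For $k=2p$, the evaluation map $\ev$ to $(\PP^3)^{2p}$ has degree $N_p$.

\begin{theorem}\label{thm:two}
Let $\an=\C^{2\times2}$, $p\ge3$, and let $P$ be generic. The simple polynomials of degree $p$ with the same eigenvector pairs as $P$ form exactly $N_p$ M\"obius classes. The recovery problem has $(2p)!\,N_p$ classes of solutions.
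\end{theorem}

\begin{proof}
The singular matrices form a quadric $\Delta$ in $\PP(\C^{2\times2})=\PP^3$. Taking right and left kernels identifies $\Delta$ with $\PP^1\times\PP^1$. A M\"obius class of simple polynomials is the same as a map $\PP^1\to\PP^3$ of degree $p$ that is transversal to $\Delta$, up to reparametrization. Its intersections with $\Delta$ are the eigenvector pairs.

By the proof of Theorem~\ref{thm:fin}, $\Phi$ has generic rank $4(p+1)-4=\dim\Delta^{2p}$. So for every $\pi\in S_{2p}$, the point $z=\pi\Phi(P)$ is a general point of $\Delta^{2p}$. Different $\pi$ give different classes. It suffices to count the classes over one such $z$.

Consider a stable map in $\ev^{-1}(z)$, and a component of degree $e>0$. If its image is not in $\Delta$, it contains at most $2e$ of the points of $z$. If its image is in $\Delta$, it contains at most $2e-1$ of them, because irreducible rational curves of degree at most $e$ on $\Delta$ depend on at most $2e-1$ parameters. The degrees sum to $p$ and all $2p$ points are covered. So no nonconstant component maps into $\Delta$.

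The reducible unmarked maps with this property form a family of dimension at most $4p-1$, and each meets $\Delta$ in a finite set. They therefore miss a general $z$. So there is exactly one nonconstant component. There is no contracted component either, since a contracted leaf would carry two marked points with the same image. The map thus has an irreducible domain and meets $\Delta$ in $2p$ distinct points, hence transversally. So $\ev^{-1}(z)$ is the set of classes to be counted.

By transversality, the scheme $\ev^{-1}(\Delta^{2p})$ is smooth of dimension $4p$ at all such maps. By generic smoothness, its fiber over $z$ is finite and reduced. Thus the proper map $\ev$ is a local isomorphism at every point of $\ev^{-1}(z)$, and this fiber has $N_p$ points.
\end{proof}

\begin{remark}
For $p=3,4,5,6,7$ one has $N_p=1,\,4,\,105,\,2576,\,122129$ \cite{bg}. So a generic $2$-by-$2$ quintic shares its eigenvector pairs with $104$ other classes, while a generic $3$-by-$3$ quintic shares them with none.
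\end{remark}

\subsection{On the GJBD problem}

We return to the question that came from \cite{ccs}. Part (a) below is a variant of the link between eigenvectors and diagonalizers in \cite{csx,ccs}, stated without reference to the $A_i$. Part (b) says that discarding the eigenvalues costs exactly one M\"obius equivalence per generic block.

\begin{theorem}\label{thm:gjbd}
Let $P$ be simple, and let $W=[W_1,\dots,W_t]$ be nonsingular.
\begin{itemize}
\item[(a)] All $W^{\HH}A_iW$ are block diagonal for this partition if and only if, for each $j$, the vectors $x_j$ and $\bar y_j$ lie in the range of the same $W_k$. Hence the eigenvector pairs determine the solutions of the GJBD problem.
\item[(b)] Suppose $W^{\HH}PW=\diag(P_1,\dots,P_t)$, where each $P_k$ is generic in one of the cases of Theorem~\ref{thm:main}. A simple $Q$ of degree $p$ has the same eigenvector pairs as $P$ if and only if $W^{\HH}QW=\diag(Q_1,\dots,Q_t)$ with $Q_k\sim P_k$ for all $k$.
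\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{res}, the residues of $(W^{\HH}PW)^{-1}$ are $c_j(W^{-1}x_j)(W^{-1}\bar y_j)^{\HH}$. The inverse is block diagonal exactly when all of them are. A rank one matrix is block diagonal exactly when both of its factors are supported in the same block. This proves (a).

If $Q$ has the same pairs as $P$, then $W^{\HH}QW$ is block diagonal by (a). Each block $Q_k$ is simple and has the same pairs as $P_k$. If $P_k$ is symmetric, then so is $Q_k$, by \eqref{res}. Theorem~\ref{thm:main} gives $Q_k\sim P_k$. The converse holds because M\"obius equivalence preserves eigenvector pairs.
\end{proof}

\section{Numerical Method}\label{sec:method}

Let $p\ge3$, and suppose that the eigenvector pairs of a simple $P$ are given as the columns of $X$ and $Y$. Theorem~\ref{thm:lin} and the proof of Lemma~\ref{lem:code} lead to the following procedure.

\begin{description}
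\item[Stage 1 -- relation stage.] Compute $\cR(P)$. It is the null space of the Gram matrix $(X^{\HH}X)\circ(Y^{\HH}Y)$ of the $x_jy_j^{\T}$. Stop if its dimension exceeds $q$.

\item[Stage 2 -- eigenvalue stage.] Choose a set $K$ of $q-2$ indices. Take a basis of the vectors of $\cR(P)$ that vanish on $K$, and form the ratios of their entries outside $K$. Repeat with a set disjoint from $K$, and match the two lists by a M\"obius map using three common indices. If a value is infinite, apply one more M\"obius map. This gives $\mu_1,\dots,\mu_m\in\C$.

\item[Stage 3 -- coefficient stage.] Find $0\ne c\in\cR(P)$ with $(c_j\mu_j^{q-1})_j\in\cR(P)$. It is unique up to a scalar. Put $H_i=\sum_jc_j\mu_j^{q+i}x_jy_j^{\T}$ and compute
\[
\tilde A_p=H_0^{-1},\qquad
\tilde A_{p-i}=-\Big(\sum_{k=1}^i\tilde A_{p-i+k}H_k\Big)H_0^{-1},\quad i=1,\dots,p .
\]
\end{description}

The last recursion inverts the expansion $\sum_{i\ge0}H_i\lambda^{-p-i}$ of \eqref{res}. So in exact arithmetic $\sum_i\lambda^i\tilde A_i\sim P$ whenever Stage~1 does not stop. For generic $P$, this happens exactly in the range \eqref{range}.

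\begin{remark}
The method takes $O(n^3p^3)$ arithmetic operations, the same order as a dense eigensolver applied to a linearization of $P$. If $P$ has several blocks, it is applied to each of them separately. Outside \eqref{range}, the proof of Theorem~\ref{thm:main} does not give an efficient algorithm.
\end{remark}

\section{Examples}\label{sec:eg}

Both examples are exact. We have not studied the method in floating point arithmetic.

\begin{example}
Take $X$ and $Y$ from section~\ref{sec:pre}. Stage~1 returns $w^{(0)}$ and $w^{(1)}$. In Stage~2 the set $K$ is empty, and $\mu=(1,-1,2,-2,3,-3)$. In Stage~3, the choice $c=w^{(0)}/80$ gives
\[
H_0=I,\quad H_1=\begin{bmatrix}0&-3\\-3&0\end{bmatrix},\quad
H_2=\begin{bmatrix}10&0\\0&13\end{bmatrix},\quad
H_3=\begin{bmatrix}0&-39\\-30&0\end{bmatrix},
\]
and then
\[
\tilde A_3=I,\quad \tilde A_2=\begin{bmatrix}0&3\\3&0\end{bmatrix},\quad
\tilde A_1=\begin{bmatrix}-1&0\\0&-4\end{bmatrix},\quad
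\tilde A_0=\begin{bmatrix}0&-3\\-12&0\end{bmatrix}.
\]
These are the coefficients of \eqref{ex}.
\end{example}

\begin{example}
In Theorem~\ref{thm:main}, it is not enough to assume that $P$ is simple and has only one block. Let $R$ be a generic complex quadratic with $n\ge3$, and put $P(\lambda)=R(\lambda^2)$. This quartic is simple, and its three generic nonzero coefficients have no nontrivial joint block diagonalization. By Lemma~\ref{lem:res}, the $2n$ eigenvalues of $R$ can be perturbed freely while its eigenvectors stay fixed. So the recovery problem for $P$ has infinitely many classes of solutions.
\end{example}

\section{Conclusion}\label{sec:end}

We have examined what the eigenvectors of a generic matrix polynomial of degree $p\ge3$ say about the polynomial. (a) They determine it up to M\"obius equivalence for $n\ge3$ in the complex, real and Hermitian classes. In the real symmetric class they do so for $n\ge6$, and for $n\ge4$ when $p=3$. (b) For complex $2$-by-$2$ polynomials, the eigenvector pairs leave exactly $N_p$ classes. (c) For a simple polynomial whose blocks are generic as in (a), the pairs determine the diagonalizer, and each block up to its own M\"obius equivalence.

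Two questions remain. Is the solution generically unique for real symmetric polynomials with $n=4,5$ and $p\ge4$? And can the polynomial be recovered in polynomial time beyond the range \eqref{range}?

\begin{thebibliography}{99}

\bibitem{ass} Abo, H., Seigal, A., Sturmfels, B.: Eigenconfigurations of tensors. Contemp. Math. \textbf{685}, 1--25 (2017)

\bibitem{bg} Brugall\'e, E., Georgieva, P.: Pencils of quadrics and Gromov--Witten--Welschinger invariants of $\mathbb{C}P^3$. Math. Ann. \textbf{365}, 363--380 (2016)

\bibitem{ccs} Cai, Y., Cheng, G., Shi, D.: Solving general joint block diagonalization problem via linearly independent eigenvectors of a matrix polynomial. arXiv:1704.05642 (2017)

\bibitem{csx} Cai, Y., Shi, D., Xu, S.: A matrix polynomial spectral approach for general joint block diagonalization. SIAM J. Matrix Anal. Appl. \textbf{36}(2), 839--863 (2015)

\bibitem{cx} Chu, M.T., Xu, S.F.: Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications. Math. Comp. \textbf{78}, 293--313 (2009)

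\bibitem{ddv} De Ter\'an, F., Dopico, F.M., Van Dooren, P.: Matrix polynomials with completely prescribed eigenstructure. SIAM J. Matrix Anal. Appl. \textbf{36}, 302--328 (2015)

\bibitem{dss} Di Rocco, S., Sturmfels, B., Sverrisd\'ottir, S.: Eigenvector varieties. arXiv:2606.20432 (2026)

\bibitem{fp} Fulton, W., Pandharipande, R.: Notes on stable maps and quantum cohomology. In: Algebraic Geometry, Santa Cruz 1995, Proc. Sympos. Pure Math. \textbf{62}, Part 2, pp. 45--96. AMS (1997)

\bibitem{glr} Gohberg, I., Lancaster, P., Rodman, L.: Matrix Polynomials. Academic Press, New York (1982)

\bibitem{ml} Hassani Monfared, K., Lancaster, P.: Inverse spectral problems for linked vibrating systems and structured matrix polynomials. arXiv:1710.11203 (2017)

\bibitem{lan} Lancaster, P.: Inverse spectral problems for semisimple damped vibrating systems. SIAM J. Matrix Anal. Appl. \textbf{29}, 279--301 (2007)

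\bibitem{mmmm} Mackey, D.S., Mackey, N., Mehl, C., Mehrmann, V.: M\"obius transformations of matrix polynomials. Linear Algebra Appl. \textbf{470}, 120--184 (2015)

\bibitem{nw} Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. \textbf{36}, 445--450 (1961)

\bibitem{rk} Rakshit, S., Khare, S.R.: Solution of the linearly structured partial polynomial inverse eigenvalue problem. arXiv:1904.10339 (2019)

\bibitem{ss} Sidelnikov, V.M., Shestakov, S.O.: On insecurity of cryptosystems based on generalized Reed--Solomon codes. Discrete Math. Appl. \textbf{2}, 439--444 (1992)

\bibitem{tan} Tanigawa, S.: Sufficient conditions for the global rigidity of graphs. J. Combin. Theory Ser. B \textbf{113}, 123--140 (2015)

\bibitem{tur} Turatti, E.: On tensors that are determined by their singular tuples. arXiv:2104.03686 (2021)

\end{thebibliography}
\end{document}
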